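# From animal baits to entropic transport: Sharp lower bounds for estimating the weight function under log-concave designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far design can improve the estimation of the exponential weight function in the bait model of Ritov and Härdle, when the population and the rates at which traps are visited are unknown. Suppose that the baits of the captured animals have a log-concave density on a bounded set in $\mathbb R^r$. Then, for every nondegenerate population with a finite Laplace transform, an animal carries at most $r/2$ units of information about the log scale of a full rank parameter. For scalar baits we bound the whole information matrix. An explicit estimator approaches both bounds for normal populations. It follows that entropic regularization of strength $\varepsilon$ adds at most $r\varepsilon/2$ to the transport cost $\mathrm E|U-Y|^2/2$ if one marginal has a log-concave density and the other has a finite second moment. This constant is also best possible.

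**Key Words and Phrases:** Biased sample. Experimental design. Efficient information. Log-concavity. Brascamp–Lieb inequality. Entropic optimal transport.

**AMS subject classification:** 62G20, 62K05, 60E15, 49Q22.

**JEL subject classifications:** C14, C90.

## 1 Introduction

When the chance that an individual is observed depends on its value, the observations follow a law of the form

$$P(dz)=\frac{w(z)\,h(dz)}{\int w\,dh},\tag{1}$$

where $h$ describes the population and $w$ is a weight. Trapping is a typical case. A fatty bait may draw heavy animals, so that the catch is heavier than the population. Vardi (1985) and Gill, Vardi and Wellner (1988) treated several samples with known weights. Gilbert, Lele and Vardi (1999) and Gilbert (2000) let the weights carry an unknown parameter. Exponential weights were studied further by Chen (2007) and by Rathouz and Gao (2009).

Ritov and Härdle (2007) (hereafter RH) regarded the weights as something to be designed. In their model a bait of strength $u$ attracts an animal with traits $z\in\mathbb R^d$ with weight $\exp(uf^{\mathsf T}z)$. They derived an estimator of $f$ and its information matrix for a given distribution of baits, and left the choice of that distribution open. Stronger baits separate the catches more widely, so one may hope to make the error as small as one likes. We show that this hope fails for a large class of designs, and we find the exact limit.

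RH note that the visits to the traps are not counted, although their likelihood takes the distribution of the encountered baits as known. We let the visiting rates be unknown, and return to their exact likelihood in Subsection 3.2. The design is then the *allocation*, by which we mean the distribution of the baits of the captured animals. We assume that it has a log-concave density on a bounded set, for example a uniform or a truncated normal density. The population may be any nondegenerate law with a finite Laplace transform, including discrete and multimodal ones. We prove the following.

(i) Every regular estimator of $f\ne0$ has asymptotic covariance at least $M^{-1}+ff^{\mathsf T}$. Here $M$ is an average of the covariance matrices within traps, scaled so that $f^{\mathsf T}Mf=1$.

(ii) If a bait has $r$ attributes and the parameter is a matrix of rank $r$, no nonzero linear functional of it has a regular estimator with asymptotic relative variance below $2/r$. A closed form estimator approaches this bound, and the one in (i), for centered normal populations.

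(iii) For bounded traits, (ii) has a sharp finite sample form. In Kullback–Leibler distance, $n$ animals separate two scales of the parameter no better than $nr$ normal observations separate two variances.

A second problem turns out to be governed by the same inequality. The joint law of bait and animal is an entropically regularized transport plan between its marginals. One wants to know by how much the cost of such a plan exceeds the optimal cost, as a function of the regularization $\varepsilon$.

For general bounded marginals the excess is $\mathcal O\{\varepsilon\log(1/\varepsilon)\}$; see Carlier, Pegon and Tamanini (2023). Malamut and Sylvestre (2023) showed that it is of order $\varepsilon$ if both marginals have finite entropy and a moment of order above two. They showed that it is $r\varepsilon/2+o(\varepsilon)$ if both have compact support and finite Fisher information. Cardoso-Perelló, González-Sanz and Nutz (2026) give sharp expansions of the regularized value when both marginals have densities. Altschuler, Niles-Weed and Stromme (2022) obtained the order $\varepsilon^2$ for a regular density and a finitely supported target, with a constant that depends on the target.

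We show that the excess is at most $r\varepsilon/2$ for every $\varepsilon$ if one marginal has a log-concave density. The other marginal needs only a finite second moment.

Two known inequalities for log-concave densities are relevant to both problems: the Brascamp–Lieb inequality and the bound on the variance of the log density. Each gives the constant $r$. We obtain $r/2$ by splitting the score equally between them. Section 2 contains the lower bounds and Section 3 the estimator that approaches them. Section 4 treats transport and finite samples. The variance inequality we need is proved in Appendix A.

## 2 Baits: Model and a lower bound

Let $u\in\mathbb R^r$ describe the bait, and let the weight be $\exp(u^{\mathsf T}Fz)$, where $F$ is an $r\times d$ matrix. The case of RH is $r=1$, $F=f^{\mathsf T}$. By (1), an animal captured with bait $u$ has law

$$P_u(dz)=\exp\{u^{\mathsf T}Fz-\Lambda(u)\}\,h(dz),\qquad \Lambda(u)=\log\int e^{u^{\mathsf T}Fz}\,h(dz).$$

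Denote its mean by $m_u$ and its covariance matrix by $\Sigma_u$. Then

$$\frac{\partial m_u}{\partial u^{\mathsf T}}=\Sigma_uF^{\mathsf T},\qquad \nabla\Lambda(u)=Fm_u,\qquad \nabla^2\Lambda(u)=F\Sigma_uF^{\mathsf T}=H_u,\quad\text{say.}\tag{2}$$

If baits are spread according to $g$ and visited at rates $\kappa(u)$, a datum $(U,Z)$ has law

$$P_{F,h}(du,dz)=\mu(du)P_u(dz),\qquad \mu(du)\propto\kappa(u)e^{\Lambda(u)}g(du).\tag{3}$$

RH take $\kappa\equiv1$. When $\kappa$ is unknown, the allocation $\mu$ says nothing about $F$. The same holds when the experimenter fixes $\mu$ by quota.

We draw $N$ baits independently from $\mu$ and, given the baits, $k$ independent animals at each. The number $k$ is fixed, and $n=Nk$. The sampling scheme of RH has $k=1$. Consider the following assumptions.

**A1.** $F$ has rank $r$. The probability measure $h$ has a finite Laplace transform on $\mathbb R^d$ and is not concentrated on a hyperplane.

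**A2.** $\mu$ has density $e^{-V}$ on a bounded open convex set $\Omega$, and $V$ is convex.

Under A1, $m_u$ and $\Sigma_u$ are smooth in $u$, and $\Sigma_u$ and $H_u$ are positive definite.

Take the submodel $F_t=F+tD$, $h_t\propto e^{-tb}h$, where $b$ is bounded. The score of one animal is $U^{\mathsf T}DZ-b(Z)$ minus its conditional mean given $U$. Scores of different animals are uncorrelated. Hence the efficient information per animal in the direction $D$ is

$$I(D)=\inf_{a,b}\ \mathrm E\big\{U^{\mathsf T}DZ-a(U)-b(Z)\big\}^2 .\tag{4}$$

The infimum is the same over bounded functions as over square integrable ones. In particular, $I(F)$ is the information about the logarithm of the scale of $F$. For $r=1$ we write $I(v^{\mathsf T})=v^{\mathsf T}\mathcal Iv$.

An estimator is called regular if the limit law of $\sqrt n$ times its error is the same along all these submodels at $t=n^{-1/2}$. By the convolution theorem (van der Vaart, 1998, Chapter 25), a regular estimator of a linear functional $\ell(F)$ has asymptotic variance at least $\ell(D)^2/I(D)$ for every $D$.

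To bound (4) we condition on the animal rather than on the bait. Given $Z=z$, the bait has density proportional to $e^{-W_z}$ on $\Omega$, where

$$W_z(u)=V(u)+\Lambda(u)-u^{\mathsf T}Fz.\tag{5}$$

This function is convex however irregular $h$ may be. We can therefore use the following inequality.

**Lemma 2.1** *Let $U$ have density proportional to $e^{-W}$ on a bounded open convex set in $\mathbb R^r$. Suppose that $W=W_0+W_1$, where $W_0$ is convex and $W_1$ is smooth on $\mathbb R^r$ with positive definite Hessian $H$. Then for every smooth $G$ on $\mathbb R^r$ and every real $\lambda$,*

$$\operatorname{Var}\{G(U)-\lambda W(U)\}\le r\lambda^2+\mathrm E\big\{(\nabla G^{\mathsf T}H^{-1}\nabla G)(U)\big\}.$$

For $\lambda=0$ this follows from Brascamp and Lieb (1976). For $G=0$ it is the bound of Nguyen and of Wang; see Fradelizi, Madiman and Wang (2016). The joint statement is a form of the dimensional Brascamp–Lieb inequality of Bolley, Gentil and Guillin (2018, Section 4). Appendix A gives a proof that covers a nonsmooth $W_0$ and a bounded domain.

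### 2.1 Scalar baits

For $r=1$ define

$$M=\mathrm E\Big\{\frac{\Sigma_U}{f^{\mathsf T}\Sigma_Uf}\Big\}.$$

This matrix is positive definite, and $f^{\mathsf T}Mf=1$. Matrix inequalities below are in the positive semidefinite order.

**Theorem 2.1** *Let $r=1$ and assume* A1 *and* A2. *Then*

$$\mathcal I\le M-\tfrac12Mff^{\mathsf T}M=(M^{-1}+ff^{\mathsf T})^{-1}.$$

*Consequently the asymptotic covariance $\Gamma$ of any regular estimator of $f$ satisfies $\Gamma\ge M^{-1}+ff^{\mathsf T}$. In particular,*

$$\operatorname{trace}(M\Gamma)\ge d+1,\qquad c^{\mathsf T}\Gamma c\ge2(c^{\mathsf T}f)^2\quad\text{for all }c\in\mathbb R^d.\tag{6}$$

*Proof.* Fix $v\in\mathbb R^d$ and $\lambda\in\mathbb R$. Put $v_\lambda=v-\lambda f$ and

$$G_z(u)=\int_0^u v_\lambda^{\mathsf T}(z-m_s)\,ds,\qquad a(u)=\int_0^uv_\lambda^{\mathsf T}m_s\,ds+\lambda\{V(u)+\Lambda(u)\}.$$

By (5), $G_z(u)-\lambda W_z(u)=uv^{\mathsf T}z-a(u)$, and $a$ does not depend on $z$. Since $V$ is bounded below on $\Omega$, the function $V^2e^{-V}$ is bounded, so $a\in L_2(\mu)$. Lemma 2.1 and (2) give, for every $z$,

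$$\operatorname{Var}\{Uv^{\mathsf T}z-a(U)\mid Z=z\}\le\lambda^2+\mathrm E\Big[\frac{\{v_\lambda^{\mathsf T}(z-m_U)\}^2}{f^{\mathsf T}\Sigma_Uf}\,\Big|\,Z=z\Big].$$

Take $b(Z)=\mathrm E\{Uv^{\mathsf T}Z-a(U)\mid Z\}$ in (4) and average over $Z$. The last term can now be evaluated by conditioning on $U$. We obtain

$$v^{\mathsf T}\mathcal Iv\le\lambda^2+v_\lambda^{\mathsf T}Mv_\lambda=v^{\mathsf T}Mv-2\lambda v^{\mathsf T}Mf+2\lambda^2 .$$

The choice $\lambda=v^{\mathsf T}Mf/2$ proves the inequality for $\mathcal I$. The formula for the inverse is checked by multiplication, using $f^{\mathsf T}Mf=1$. The bound on $\Gamma$ follows from the convolution theorem, and it gives the trace bound at once. Finally, $(c^{\mathsf T}f)^2\le(c^{\mathsf T}M^{-1}c)(f^{\mathsf T}Mf)=c^{\mathsf T}M^{-1}c$, which gives the rest of (6). □

The second bound in (6) involves neither the population nor the range of the baits. No coefficient can be estimated with an asymptotic relative standard error below $\sqrt{2/n}$.

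### 2.2 Baits with several attributes

The argument applies to the scale of $F$ in every dimension. It also extends to allocations that are only dominated by a log-concave one.

**Theorem 2.2** *Assume* A1 *and* A2. *Then*

$$I(F)\le r/2,$$

*and every regular estimator of a linear functional $\ell(F)$ has asymptotic variance at least $2\ell(F)^2/r$. If* A2 *is replaced by $\mu\le C\mu_0$, where $\mu_0$ satisfies* A2, *then $I(F)\le Cr/2$.*

*Proof.* Take $\lambda=1/2$ and $G_z(u)=\{u^{\mathsf T}Fz-\Lambda(u)\}/2$. Then

$$G_z(u)-\tfrac12W_z(u)=u^{\mathsf T}Fz-\Lambda(u)-\tfrac12V(u),\qquad\nabla G_z(u)=\tfrac12F(z-m_u).$$

As in the previous proof, now with $a=\Lambda+V/2$,

$$I(F)\le\frac r4+\frac14\mathrm E\big\{(Z-m_U)^{\mathsf T}F^{\mathsf T}H_U^{-1}F(Z-m_U)\big\}.$$

Given $U$, the vector $F(Z-m_U)$ has mean zero and covariance $H_U$. The expectation is therefore exactly $r$.

For the last claim, note that $P_u$ does not depend on the allocation and that the integrand in (4) is nonnegative. Hence (4) computed under $\mu$ is at most $C$ times (4) computed under $\mu_0$. □

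The last claim covers every bounded density on a bounded set. One may take $C$ to be the supremum of the density times the volume of the convex hull of its support.

The constant $1/2$ does require an assumption on the allocation. Let $(U,Z)$ have probabilities $p(u,z)\propto10^{-(u-z)^2}$ on $\{-1,0,1\}^2$. This is model (3) with $f=2\log10$. The array

$$s=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&1\end{pmatrix}$$

has zero row and column sums, so $\sum s(u,z)\{fuz-a(u)-b(z)\}=2f$ for all $a$ and $b$. By the Cauchy–Schwarz inequality,

$$I(f)\ge\frac{4f^2}{\sum s^2/p}=\frac{(4\log10)^2}{46\times3.4002}>0.54 .$$

Note also that A2 concerns $\mu$ and not $g$. If $\kappa g$ is log-concave, as in the uniform example of RH, then (5) is still convex, and the bound on the variance of the log density gives $I(F)\le r$. We do not determine the best constant for that class.

## 3 Baits: Attaining the bound

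### 3.1 Slope divided by variance

The first identity in (2) suggests an estimator that does not involve $h$. The slope of the mean catch equals the covariance within a trap times $F^{\mathsf T}$. We estimate an average slope through integration by parts, in the manner of Powell, Stock and Stoker (1989).

Let $\mu$ be uniform on $(-A,A)^r$ with $A>1$, and let $\omega(u)=\min\{1,A-|u|_\infty\}$. Take $k\ge2$. Let $\bar Z_i$ and $S_i$ be the mean and the unbiased covariance matrix of the $k$ animals captured with bait $U_i$. Put

$$\hat\Sigma=\frac{\sum_i\omega(U_i)S_i}{\sum_i\omega(U_i)},\qquad \hat B=\Big\{\sum_i\bar Z_i\nabla\omega(U_i)^{\mathsf T}\Big\}\Big\{\sum_iU_i\nabla\omega(U_i)^{\mathsf T}\Big\}^{-1},$$

and $\hat F^{\mathsf T}=\hat\Sigma^{-1}\hat B$. Set $\hat F=0$ if an inverse does not exist. Write

$$\alpha=\frac{\mathrm E|\nabla\omega(U)|^2}{\{\mathrm E\,\omega(U)\}^2},\qquad\gamma=\frac k{k-1}\,\frac{\mathrm E\,\omega(U)^2}{\{\mathrm E\,\omega(U)\}^2}.$$

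We have $0\le\omega\le1$ and $|\nabla\omega|\le1$. Also $\omega=1$ outside a boundary layer of probability at most $r/A$. Hence $\alpha\to0$ and $\gamma\to1$ as $A,k\to\infty$.

**Theorem 3.1** *Under* A1 *and this design, $\hat F$ is regular and asymptotically normal. Suppose in addition that $h=N(0,\Sigma)$, and let $H=F\Sigma F^{\mathsf T}$.*

*(a) If $r=1$, the asymptotic covariance of $\hat f$ is $\alpha\Sigma^{-1}+\gamma(M^{-1}+ff^{\mathsf T})$.*

*(b) For any $r$, the functional $\ell(D)=\operatorname{trace}(H^{-1}F\Sigma D^{\mathsf T})$ satisfies $\ell(F)=r$, and the asymptotic variance of $\ell(\hat F)$ is at most $\alpha\|H^{-1}\|+2r\gamma$.*

*Thus the variance bounds of Theorems 2.1 and 2.2 are attained in the limit $A,k\to\infty$, and $I(F)\to r/2$ as $A\to\infty$.*

*Proof.* The function $\omega$ is Lipschitz and vanishes on the boundary of the cube. Integration by parts and (2) give

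$$\mathrm E\{\bar Z\nabla\omega(U)^{\mathsf T}\}=-\mathrm E\{\omega(U)\Sigma_U\}F^{\mathsf T},\qquad\mathrm E\{U\nabla\omega(U)^{\mathsf T}\}=-\mathrm E\,\omega(U)\,\mathrm{Id}.$$

Also $\mathrm E\{\omega(U)S\}=\mathrm E\{\omega(U)\Sigma_U\}$, which is positive definite. So $\hat F$ is a smooth function of sample means, and for every $(F,h)$ this function equals $F$ at their expectations. The moments of the summands vary continuously along the submodels. The Lindeberg theorem and the delta method give regularity and asymptotic normality.

If $h=N(0,\Sigma)$, then $P_u=N(\Sigma F^{\mathsf T}u,\Sigma)$. Thus $\bar Z_i=\Sigma F^{\mathsf T}U_i+e_i$ with $e_i\sim N(0,\Sigma/k)$. The matrix $(k-1)S_i$ is Wishart with $k-1$ degrees of freedom, and $U_i,e_i,S_i$ are independent. Linearizing,

$$\hat F^{\mathsf T}-F^{\mathsf T}=-\frac{\Sigma^{-1}}{N\,\mathrm E\,\omega(U)}\sum_{i=1}^N\big\{e_i\nabla\omega(U_i)^{\mathsf T}+\omega(U_i)(S_i-\Sigma)F^{\mathsf T}\big\}+o_p(N^{-1/2}).\tag{7}$$

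For $r=1$, the covariance of $S_if$ is $\{(f^{\mathsf T}\Sigma f)\Sigma+\Sigma ff^{\mathsf T}\Sigma\}/(k-1)$, and $M^{-1}=(f^{\mathsf T}\Sigma f)\Sigma^{-1}$. Since $n=Nk$, this gives (a).

When $\ell$ is applied to (7), the $i$th summand becomes

$$\nabla\omega(U_i)^{\mathsf T}H^{-1}Fe_i+\omega(U_i)\{\operatorname{trace}(H^{-1}FS_iF^{\mathsf T})-r\}.$$

Given $U_i$, the first term has variance $\nabla\omega^{\mathsf T}H^{-1}\nabla\omega/k$. The trace is distributed as $\chi^2_{r(k-1)}/(k-1)$ and has variance $2r/(k-1)$. This gives (b).

By (b) and the convolution theorem, $I(F)\ge r^2/(\alpha\|H^{-1}\|+2r\gamma)$. The left side does not depend on $k$, and the last claim follows. □

This explains the constant. A wide design determines the slope almost exactly, and what remains is the estimation of a variance. Theorem 2.2 says that under A2 no population makes this task easier than the normal one does.

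### 3.2 What is gained by knowing the visiting rates

Suppose now that $r=1$ and that $\kappa\equiv1$ and $g$ are known, exactly as in RH. Their estimator has asymptotic covariance $\mathcal I_0^{-1}$, where

$$\mathcal I_0=\mathrm E\{\operatorname{Var}(U\mid Z)ZZ^{\mathsf T}\}.$$

The numbers of animals caught by the different baits are now informative. For a centered normal population they lower the bound in one direction only.

**Theorem 3.2** *Let $r=1$ and assume* A1.

*(a) Under* A2, *$\mathcal I_0\le M+\mathrm E\{m_Um_U^{\mathsf T}/(f^{\mathsf T}\Sigma_Uf)\}$.*

*(b) If $h=N(0,\Sigma)$, then $\mathcal I_0^{-1}\ge M^{-1}-ff^{\mathsf T}$ for every nondegenerate $g$ with bounded support. Equality is approached when $\mu$ is uniform on $(-A,A)$ and $A\to\infty$.*

*Proof.* Lemma 2.1 with $\lambda=0$ and $G(u)=u$ gives $\operatorname{Var}(U\mid Z)\le\mathrm E(1/H_U\mid Z)$. Multiplying by $ZZ^{\mathsf T}$ and taking expectations gives (a).

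For (b), put $\sigma^2=f^{\mathsf T}\Sigma f$ and $T=f^{\mathsf T}Z$. The vector $Z-\Sigma fT/\sigma^2$ is independent of $(U,T)$. It has mean zero and covariance $\Sigma-\Sigma ff^{\mathsf T}\Sigma/\sigma^2$. Hence

$$\mathcal I_0^{-1}=\frac{\Sigma^{-1}-ff^{\mathsf T}/\sigma^2}{\mathrm E\operatorname{Var}(U\mid T)}+\frac{ff^{\mathsf T}}{\mathrm E\{T^2\operatorname{Var}(U\mid T)\}}.$$

The inequality follows from $\mathrm E\operatorname{Var}(U\mid T)\le\mathrm E(U-T/\sigma^2)^2=\sigma^{-2}$.

Under the uniform allocation, the law of $U$ given $T$ is $N(T/\sigma^2,\sigma^{-2})$ truncated to $(-A,A)$. As $A\to\infty$, both $A-|T|/\sigma^2$ and $|T|$ tend to infinity in probability. By Fatou's lemma the two denominators tend to $\sigma^{-2}$ and to infinity. □

For a centered normal population the infimum of $\operatorname{trace}(M\Gamma)$ is therefore $d-1$ in the model of RH. With unknown visiting rates and log-concave allocations it is $d+1$.

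## 4 Transport: From information to finite distances

Theorem 2.2 is a local statement. Since it holds for every population, we can integrate it along a path on which the scale of $F$ changes and both marginals stay fixed.

Let $\mu$ and $\nu$ be laws on $\mathbb R^r$ with finite second moments. For $\beta>0$ put

$$\Phi(\beta)=\max_\pi\big\{\beta\,\mathrm E_\pi U^{\mathsf T}Y-K(\pi\,|\,\mu\times\nu)\big\},\tag{8}$$

where $\pi$ ranges over the laws of $(U,Y)$ with marginals $\mu$ and $\nu$, and $K$ is the Kullback–Leibler distance. We use two standard facts (Nutz, 2022). The maximizer $\pi_\beta$ exists and is unique. If the supports are bounded, then

$$\frac{d\pi_\beta}{d(\mu\times\nu)}=\exp\{\beta u^{\mathsf T}y-a_\beta(u)-b_\beta(y)\}\tag{9}$$

with bounded $a_\beta$ and $b_\beta$.

If a coupling $\pi_\beta$ has the form (9) with integrable $a_\beta$ and $b_\beta$, then for every coupling $\pi$,

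$$\beta\,\mathrm E_\pi U^{\mathsf T}Y-K(\pi\,|\,\mu\times\nu)=\int a_\beta\,d\mu+\int b_\beta\,d\nu-K(\pi\,|\,\pi_\beta).\tag{10}$$

So such a coupling is the maximizer, and $\Phi(\beta)=\int a_\beta\,d\mu+\int b_\beta\,d\nu$. By (8), $\Phi$ is finite and convex, and $\mathrm E_{\pi_\beta}U^{\mathsf T}Y$ is a subgradient at $\beta$.

### 4.1 The cost of entropic regularization

With $\varepsilon=1/\beta$, the plan $\pi_\beta$ minimizes $\mathrm E_\pi|U-Y|^2/2+\varepsilon K(\pi\,|\,\mu\times\nu)$. Let $\mathcal C(\varepsilon)$ be its transport cost $\mathrm E_{\pi_\beta}|U-Y|^2/2$. Let $\mathcal C(0)$ be the least transport cost over all couplings.

**Theorem 4.1** *Suppose that $\nu$ has a finite second moment and that $\mu\le C\mu_0$, where $\mu_0$ has a log-concave probability density on $\mathbb R^r$. Then $\Phi(\beta)+(Cr/2)\log\beta$ is concave, and*

$$0\le\mathcal C(\varepsilon)-\mathcal C(\varepsilon')\le\frac{Cr}2(\varepsilon-\varepsilon'),\qquad0\le\varepsilon'<\varepsilon.\tag{11}$$

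*In particular, if $\mu$ has a log-concave density, then $\mathcal C(\varepsilon)\le\mathcal C(0)+r\varepsilon/2$ for all $\varepsilon>0$. The constant $r/2$ cannot be lowered.*

*Proof.* Suppose first that $\mu_0$ and $\nu$ have bounded supports and that $\nu$ is not concentrated on a hyperplane. By (9), $\pi_\beta$ is the bait model (3) with $d=r$, $F=\beta\,\mathrm{Id}$, $h\propto e^{-b_\beta}\nu$ and allocation $\mu$.

Let $\eta>0$. By Theorem 2.2 there are bounded $a$ and $b$ such that $R=\beta U^{\mathsf T}Y-a(U)-b(Y)$ satisfies

$$\mathrm E_{\pi_\beta}R=0,\qquad\mathrm E_{\pi_\beta}R^2\le Cr/2+\eta.$$

All couplings have the same marginals, so $\beta\,\mathrm E_\pi U^{\mathsf T}Y=\beta\,\mathrm E_{\pi_\beta}U^{\mathsf T}Y+\mathrm E_\pi R$. By (10) and Jensen's inequality, for $|t|<1$,

$$\begin{aligned}\Phi(\beta+t\beta)&=\Phi(\beta)+t\beta\,\mathrm E_{\pi_\beta}U^{\mathsf T}Y+\max_\pi\{t\,\mathrm E_\pi R-K(\pi\,|\,\pi_\beta)\}\\&\le\Phi(\beta)+t\beta\,\mathrm E_{\pi_\beta}U^{\mathsf T}Y+\log\mathrm E_{\pi_\beta}e^{tR}.\end{aligned}$$

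Add the inequalities for $t$ and $-t$. Since $R$ is bounded and $\eta$ is arbitrary,

$$\limsup_{t\to0}\frac{\Phi(\beta+t\beta)+\Phi(\beta-t\beta)-2\Phi(\beta)}{t^2\beta^2}\le\frac{Cr}{2\beta^2}.$$

A continuous function whose upper symmetric second derivative is nowhere positive is concave. Hence $\Phi(\beta)+(Cr/2)\log\beta$ is concave.

To remove the restrictions on the supports we use the gluing argument of Eckstein and Nutz (2022). Let $\mu'$ and $\nu'$ be other marginals. Extend any coupling $(U,Y)$ to a Markov chain $U',U,Y,Y'$, in which $(U',U)$ and $(Y,Y')$ are optimal quadratic couplings of $(\mu',\mu)$ and $(\nu,\nu')$. The mutual information of $(U',Y')$ is at most that of $(U,Y)$. Moreover, with $L_2$ norms,

$$|\mathrm E\,U'^{\mathsf T}Y'-\mathrm E\,U^{\mathsf T}Y|\le\|U'-U\|\,\|Y'\|+\|U\|\,\|Y'-Y\|.$$

The roles of the two pairs of marginals can be exchanged. So $\Phi(\beta)/\beta$ is continuous in the marginals for the quadratic Wasserstein distance, uniformly in $\beta$.

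Now condition $\mu$ and $\mu_0$ on growing balls, which replaces $C$ by constants tending to $C$. Approximate $\nu$ by nondegenerate laws with bounded support. Concavity passes to the pointwise limit.

Since $\Phi$ is convex and differs from a concave function by a smooth one, it is differentiable. Thus $\Phi'(\beta)=\mathrm E_{\pi_\beta}U^{\mathsf T}Y$. The function $\Phi'$ is nondecreasing, while $\Phi'(\beta)+Cr/(2\beta)$ is nonincreasing. As $\mathcal C(\varepsilon)$ equals a constant minus $\Phi'(1/\varepsilon)$, this proves (11) for $\varepsilon'>0$.

For $\varepsilon'=0$, let $e^*=\max_\pi\mathrm E_\pi U^{\mathsf T}Y$, so that $\Phi(\beta)/\beta\le\Phi'(\beta)\le e^*$. If $\nu$ has finite support, the entropy term in (8) is bounded, and $\Phi(\beta)/\beta\to e^*$ as $\beta\to\infty$. The uniform continuity above, which holds for $e^*$ as well, extends this to every $\nu$. Hence $\mathcal C(\varepsilon')\to\mathcal C(0)$ as $\varepsilon'\to0$.

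Finally, let $\mu=\nu=N(0,\mathrm{Id})$. The normal coupling with cross covariance $\theta\,\mathrm{Id}$, $0<\theta<1$, has the form (9) with $\beta=\theta/(1-\theta^2)$. Therefore

$$\Phi'(\beta)=r\theta=r-\frac r{2\beta}+\mathcal O(\beta^{-2}),\qquad\beta\to\infty,\tag{12}$$

and $\mathcal C(\varepsilon)-\mathcal C(0)=r\varepsilon/2+\mathcal O(\varepsilon^2)$. □

### 4.2 A bound for every sample size

We return to the baits. The next theorem shows how well a change in the scale of $F$ can be hidden by a change in the population.

**Theorem 4.2** *Assume* A1 *and* A2, *and let $h$ have bounded support. For every $\rho>0$ there is a population $h_\rho$, equivalent to $h$, such that with the same allocation*

$$K(P_{F,h}\,|\,P_{\rho F,h_\rho})\le\frac r2(\rho-1-\log\rho)=K\{N(0,\mathrm{Id})\,|\,N(0,\rho^{-1}\mathrm{Id})\},\tag{13}$$

*where the normal laws are on $\mathbb R^r$. For each $r$ and $\rho$, no smaller bound holds for all such $F$, $h$ and $\mu$.*

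*Proof.* Let $\nu_Z$ and $\nu$ be the laws of $Z$ and $Y=FZ$ under $P=P_{F,h}$. The law of $(U,Y)$ has the form (9) with $\beta=1$, so it is $\pi_1$. Put

$$P_\rho(du,dz)=\exp\{\rho u^{\mathsf T}Fz-a_\rho(u)-b_\rho(Fz)\}\,\mu(du)\,\nu_Z(dz).$$

Then $P_1=P$, and $P_\rho$ has marginals $\mu$ and $\nu_Z$. It equals $P_{\rho F,h_\rho}$ with $h_\rho(dz)\propto e^{-b_\rho(Fz)}\nu_Z(dz)$. The expectation of the log likelihood ratio is

$$K(P\,|\,P_\rho)=\Phi(\rho)-\Phi(1)-(\rho-1)\Phi'(1).$$

The concavity in Theorem 4.1 gives (13).

No other population does better than $h_\rho$. Indeed, let $Q=P_{\rho F,h'}$ with $K(P\,|\,Q)<\infty$. Then $\log(dP_\rho/dQ)$ is the sum of a bounded function of $u$ and an integrable function of $z$. It has the same mean under $P$ and $P_\rho$, so

$$K(P\,|\,Q)=K(P\,|\,P_\rho)+K(P_\rho\,|\,Q)\ge K(P\,|\,P_\rho).$$

Now let both marginals be standard normal laws conditioned on a ball, and take $P=\pi_\beta$. This is a bait model that satisfies the assumptions, with $F=\beta\,\mathrm{Id}$. Its least distance to a model with parameter $\rho F$ is

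$$\Phi(\rho\beta)-\Phi(\beta)-(\rho-1)\beta\Phi'(\beta)=\int_\beta^{\rho\beta}\{\Phi'(s)-\Phi'(\beta)\}\,ds.$$

As the ball grows, $\Phi$ converges pointwise to its value for the normal marginals. So does $\Phi'$, because all these functions are convex and differentiable. By (12), the limiting integral tends to $(r/2)(\rho-1-\log\rho)$ as $\beta\to\infty$. □

For $n$ animals the distance in (13) is multiplied by $n$. Take $\rho=1+(nr)^{-1/2}$. The total distance is then at most $1/4$, and by Pinsker's inequality the total variation distance is at most $8^{-1/2}$.

Consider any confidence set with coverage $0.95$ for all parameters and bounded populations that satisfy A1. Under A2 it contains both $F$ and $\{1+(nr)^{-1/2}\}F$ with probability at least $0.9-8^{-1/2}>1/2$. This holds for every $n$ and at every such $(F,h)$.

## A Appendix: Proof of Lemma 2.1

We use the theorem of Prékopa (1973): if $\Psi(t,x)$ is jointly convex, with the value $+\infty$ allowed, then $\log\int e^{-\Psi(t,x)}dx$ is concave in $t$. The proof combines two known uses of this principle. One is a second order perturbation, as in Bobkov and Ledoux (2000). The other is a dilation, as in Fradelizi, Madiman and Wang (2016).

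Let $\Omega$ be the domain of the density. Fix $\eta>0$ and put

$$Q=\nabla G^{\mathsf T}H^{-1}\nabla G+\eta,\qquad\Psi(s,u)=W(u)-sG(u)+\tfrac12s^2Q(u).$$

The function $\Psi-W_0$ is smooth. Its Hessian in $(s,u)$ at $s=0$ is

$$\begin{pmatrix}Q&-\nabla G^{\mathsf T}\\-\nabla G&H\end{pmatrix}.$$

This matrix is positive definite, since $H$ is positive definite and its Schur complement is $\eta$. The closure of $\Omega$ is compact, so there is $s_0>0$ such that $\Psi$ is convex on $(-s_0,s_0)\times\Omega$.

The perspective $\tau\Psi(t/\tau,x/\tau)$ is then convex in $(t,x,\tau)$ on the convex cone

$$\{\tau>0,\ |t|<s_0\tau,\ x\in\tau\Omega\}.$$

It remains convex on the hyperplane $\tau=1+\lambda t$. Apply Prékopa's theorem and substitute $x=\tau u$. It follows that

$$L(t)=r\log(1+\lambda t)+\log\int_\Omega\exp\Big\{-W+t(G-\lambda W)-\frac{t^2Q}{2(1+\lambda t)}\Big\}\,du$$

is concave near $t=0$.

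On $\Omega$ the functions $G$ and $Q$ are bounded, and the convex function $W$ is bounded below. Hence $|W|^je^{-\tau W}$ is bounded for $j\le2$, uniformly for $\tau$ near 1. We may therefore differentiate twice under the integral sign, which gives

$$0\ge L''(0)=-r\lambda^2+\operatorname{Var}\{G(U)-\lambda W(U)\}-\mathrm E\,Q(U).$$

Letting $\eta\to0$ completes the proof. □
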